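# A Short Proof of the One-Step Error Bounds in Free Final Time Covariance Steering via a Centered Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Pilipovsky's one-step diffusion discretization theorem for covariance steering under multiplicative noise. On a step of length $h$, freezing the state in the diffusion has conditional mean-square error $O(h^2)$. Averaging the frozen integrand has error at most $L^2h^3/12$, where $L$ is its Lipschitz modulus in time. We obtain the first bound from one application of Itô's formula to a function centered at the frozen state, and the second by comparison with the midpoint value. The proof needs no auxiliary lemma, no preliminary moment bound and no Gronwall inequality. It gives an explicit constant and applies to any bounded measurable coefficients.

## I. INTRODUCTION

Iterative covariance steering controls a nonlinear stochastic differential equation (SDE) through a sequence of linearized, discretized models [2]. Pilipovsky [1] extended this approach to free final time while keeping the state and control dependence of the diffusion. The exact update then contains the unknown state inside an Itô integral. The scheme of [1] freezes that state and averages the resulting integrand over the step. The main theorem, [1, Theorem 1], bounds the two errors so introduced.

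The proof in [1], the only one known to us, has three preparatory stages. The first bounds the second moment of the state by Itô's formula and Gronwall's inequality. The second splits the state increment into drift and diffusion integrals and estimates each using the first. These two stages form [1, Lemma 2] and follow the textbook route to increment bounds [3, Sec. 4.5], [4, Sec. 2.4]. The third, [1, Lemma 3], bounds the variance of a Lipschitz function through a double-integral identity, known as Korkine's identity [5].

We replace the first two stages by a single drift inequality and the third by a one-line comparison. The devices are classical. The Lyapunov supermartingale method goes back at least to Khasminskii [6]; see also [7, Lemma 2.2] and [8, Sec. 2.2.1]. Working with the equation for the increment is also standard (cf. [9, Sec. 2.5]). The constant $1/12$ is Chebyshev's [10]. Comparison with a midpoint is the usual proof of Popoviciu's variance inequality, and the least-squares property behind it is recorded in [1, Lemma 1] for another purpose. Our contribution is to combine these devices into a shorter proof.

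### Contributions

1. A self-contained proof of [1, Theorem 1] at full strength. The whole argument consists of (6)–(8) and Appendix A.
2. An explicit, mesh-independent constant in the freezing bound, and two closed-form examples showing that neither rate can be improved.

The other two theorems of [1] are independent of this one and are discussed in Appendix C.

## II. NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The process $w$ is a $d$-dimensional Brownian motion for a filtration $\{\mathcal F_\tau\}$. We fix one step $\mathcal T_k=[\tau_k,\tau_{k+1}]\subset[0,1]$ of length $h=\Delta\tau_k>0$ and put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{\tau_k}]$. Relations between random variables hold almost surely.

From stochastic calculus we use Itô's formula, the fact that Itô integrals are local martingales, and the isometry [11, Ch. 3]

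$$
\mathbb E_k\Big\|\int_{\mathcal T_k}Z_\tau\,\mathrm dw_\tau\Big\|^2=\int_{\mathcal T_k}\mathbb E_k\|Z_\tau\|_F^2\,\mathrm d\tau. \tag{1}
$$

This holds for progressively measurable $Z$ whenever the right side is almost surely finite. It is the ordinary isometry applied to $\mathbf 1_BZ$, for events $B\in\mathcal F_{\tau_k}$ on which that side is bounded.

## III. PROBLEM STATEMENT

The time-scaled system of [1] is

$$
\mathrm dx_\tau=\sigma_\tau f(x_\tau,u_\tau)\,\mathrm d\tau+\sqrt{\sigma_\tau}\,g(x_\tau,u_\tau)\,\mathrm dw_\tau, \tag{2}
$$

with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$ and time dilation $\sigma$. On $\mathcal T_k$, the input $[u;\sigma]$ is held at an $\mathcal F_{\tau_k}$-measurable value $\tilde u_k$. Linearizing (2) about a deterministic reference $(\hat x,\hat u,\hat\sigma)$ gives

$$
\mathrm dx_\tau=b_\tau(x_\tau)\,\mathrm d\tau+G_\tau(x_\tau)\,\mathrm dw_\tau,\qquad x_{\tau_k}=x_k, \tag{3}
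$$

where the drift and the columns of the diffusion are

$$
b_\tau(x)=A_\tau x+F_\tau\tilde u_k+d_\tau,\qquad
G^{(i)}_\tau(x)=\tilde A^{(i)}_\tau x+\tilde F^{(i)}_\tau\tilde u_k+\tilde d^{(i)}_\tau .
$$

From now on, $x_\tau$ is the continuous adapted solution of (3).

Let $\Phi_\tau$ be the transition matrix of $\dot z=A_\tau z$ from time $\tau$ to time $\tau_{k+1}$, and set

$$
H(\tau)=\Phi_\tau G_\tau(x_k),\qquad \bar H=\frac1h\int_{\mathcal T_k}H(\tau)\,\mathrm d\tau .
$$

With $p_k=\Phi_{\tau_k}x_k+\int_{\mathcal T_k}\Phi_\tau(F_\tau\tilde u_k+d_\tau)\,\mathrm d\tau$, the exact, frozen and projected updates are

$$
\begin{aligned}
x^{\rm ex}_{k+1}&=p_k+\int_{\mathcal T_k}\Phi_\tau G_\tau(x_\tau)\,\mathrm dw_\tau,\\
x^{\rm fr}_{k+1}&=p_k+\int_{\mathcal T_k}H(\tau)\,\mathrm dw_\tau,\\
x^{\rm ap}_{k+1}&=p_k+\bar H\,(w_{\tau_{k+1}}-w_{\tau_k}).
\end{aligned} \tag{4}
$$

*Problem 1:* Bound, in conditional mean square, the freezing error $e^{(x)}_{k+1}=x^{\rm ex}_{k+1}-x^{\rm fr}_{k+1}$ and the projection error $e^{(p)}_{k+1}=x^{\rm fr}_{k+1}-x^{\rm ap}_{k+1}$.

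## IV. PROBLEM REFORMULATION

### A. Coefficient Bounds

We measure the coefficients of (3) by the single number

$$
K=\sup_{\tau\in\mathcal T_k}\left\|\begin{bmatrix}A_\tau&F_\tau&d_\tau\\ \tilde A^{(1)}_\tau&\tilde F^{(1)}_\tau&\tilde d^{(1)}_\tau\\ \vdots&\vdots&\vdots\\ \tilde A^{(d)}_\tau&\tilde F^{(d)}_\tau&\tilde d^{(d)}_\tau\end{bmatrix}\right\|. \tag{5}
$$

Under the hypothesis of [1], $K$ is finite by continuity (Appendix B). The Peano–Baker series gives $\|\Phi_\tau\|\le e^{Kh}$. Applying the matrix in (5) to $[x;\tilde u_k;1]$ and to $[x-x_k;0;0]$ therefore yields

$$
\|b_\tau(x)\|^2+\|G_\tau(x)\|_F^2\le K^2\big(1+\|x\|^2+\|\tilde u_k\|^2\big), \tag{6}
$$

$$
\big\|\Phi_\tau\big(G_\tau(x)-G_\tau(x_k)\big)\big\|_F\le Ke^{Kh}\|x-x_k\|. \tag{7}
$$

### B. Discretization Error

Subtracting the updates in (4) expresses both errors as Itô integrals:

$$
e^{(x)}_{k+1}=\int_{\mathcal T_k}\Phi_\tau\big(G_\tau(x_\tau)-G_\tau(x_k)\big)\,\mathrm dw_\tau,\qquad
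e^{(p)}_{k+1}=\int_{\mathcal T_k}\big(H(\tau)-\bar H\big)\,\mathrm dw_\tau. \tag{8}
$$

Let $L=L_{H,k}(x_k,\tilde u_k)\in[0,\infty]$ be the Lipschitz modulus of $H$ on $\mathcal T_k$. As in the proof in [1], it is taken in the Frobenius norm.

**Theorem 1 (One-step error; [1, Theorem 1]).** *Suppose that the coefficients of (3) are measurable and $K<\infty$, as is the case under Assumption 1 in Appendix B. Put $c=1+2K^2$. Then*

$$
\mathbb E_k\|e^{(x)}_{k+1}\|^2\le \tfrac12\,cK^2e^{(c+2K)h}\;h^2\big(1+\|x_k\|^2+\|\tilde u_k\|^2\big), \tag{9a}
$$

$$
\mathbb E_k\|e^{(p)}_{k+1}\|^2\le\tfrac1{12}L^2h^3. \tag{9b}
$$

*Proof:* The proof is given in Appendix A. ∎

Since $h\le1$, (9a) is the freezing bound of [1] with the deterministic constant $\frac12cK^2e^{c+2K}$. The step need not be small, and $x_k$ and $\tilde u_k$ need not be integrable.

*Remark 1:* A growth estimate for $\|x_\tau\|^2$ gives only a bound of order one. This is why [1] needs a second argument to show that the increment is small. We use instead $V_\tau=R+\|x_\tau-x_k\|^2$, with $R=1+\|x_k\|^2+\|\tilde u_k\|^2$. The offset $R$ lets $V$ dominate its own drift. It is also the initial value of $V$, so subtracting it from the growth estimate $\mathbb E_kV_\tau\le e^{c(\tau-\tau_k)}R$ leaves the required factor $\tau-\tau_k$.

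## V. EXAMPLES

In both examples we take $\sigma=\hat\sigma=1$ and linearize about $\hat x=0$, $\hat u=0$.

### A. Additive Noise

For the double integrator $\mathrm dr=v\,\mathrm d\tau$, $\mathrm dv=u\,\mathrm d\tau+\gamma\,\mathrm dw$, we have $H(\tau)=\gamma\,[\tau_{k+1}-\tau;\,1]$ and $L=|\gamma|$. By (1),

$$
\mathbb E_k\|e^{(p)}_{k+1}\|^2=\gamma^2h^3/12 .
$$

Thus (9b) is attained.

### B. Multiplicative Noise

For the scalar equation $\mathrm dx=\gamma x\,\mathrm dw$, we have $K=|\gamma|$ and $\mathbb E_k|x_\tau-x_k|^2=x_k^2(e^{\gamma^2(\tau-\tau_k)}-1)$. By (1),

$$
\mathbb E_k|e^{(x)}_{k+1}|^2=x_k^2\big(e^{\gamma^2h}-1-\gamma^2h\big)\ge\tfrac12\gamma^4h^2x_k^2 .
$$

Thus the power $h^2$ in (9a) is optimal, and exponential dependence on $K^2h$ is unavoidable.

## VI. CONCLUSION

Both one-step bounds of [1] follow from the Itô isometry once a suitable center is chosen: the frozen state for the first, and the midpoint of the step for the second. The affine form of the coefficients enters the estimates only through (6) and (7). The argument therefore also covers a diffusion that is Lipschitz in the state and of linear growth.

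## APPENDIX

### A. Proof of Theorem 1

Shift time so that $\mathcal T_k=[0,h]$.

*Step 1 (freezing error).* Put

$$
y_\tau=x_\tau-x_k,\qquad R=1+\|x_k\|^2+\|\tilde u_k\|^2,\qquad V_\tau=R+\|y_\tau\|^2 .
$$

Then $V_0=R$ and $1+\|x_\tau\|^2+\|\tilde u_k\|^2\le2V_\tau$. By (6), the drift of $V$ satisfies

$$
2y_\tau^\top b_\tau(x_\tau)+\|G_\tau(x_\tau)\|_F^2
\le\|y_\tau\|^2+\|b_\tau(x_\tau)\|^2+\|G_\tau(x_\tau)\|_F^2\le cV_\tau .
$$

Itô's formula for $e^{-c\tau}V_\tau$ therefore gives

$$
0\le \frac{e^{-c\tau}V_\tau}{R}\le 1+\int_0^\tau \frac{2e^{-cs}}{R}\,y_s^\top G_s(x_s)\,\mathrm dw_s .
$$

The right side is a nonnegative local martingale starting at $1$. By Fatou's lemma along a localizing sequence, its conditional expectation is at most $1$. Since $R$ is $\mathcal F_{\tau_k}$-measurable, $\mathbb E_kV_\tau\le e^{c\tau}R$, and so

$$
\mathbb E_k\|y_\tau\|^2\le(e^{c\tau}-1)R\le ce^{ch}\tau R .
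$$

Now (8), (1) and (7) give

$$
\mathbb E_k\|e^{(x)}_{k+1}\|^2\le K^2e^{2Kh}\int_0^h ce^{ch}\tau R\,\mathrm d\tau=\tfrac12\,cK^2e^{(c+2K)h}h^2R .
$$

*Step 2 (projection error).* The function $H-\bar H$ has integral zero, so it is orthogonal to constants in $L^2([0,h];\mathbb R^{n\times d})$. Adding the constant $\bar H-H(h/2)$ cannot decrease its norm. Hence, by (8) and (1),

$$
\begin{aligned}
\mathbb E_k\|e^{(p)}_{k+1}\|^2&=\int_0^h\|H(\tau)-\bar H\|_F^2\,\mathrm d\tau
\le\int_0^h\|H(\tau)-H(h/2)\|_F^2\,\mathrm d\tau\\
&\le L^2\int_0^h(\tau-h/2)^2\,\mathrm d\tau=\tfrac1{12}L^2h^3 .\qquad\blacksquare
\end{aligned}
$$

### B. Assumptions for Theorem 1

The hypothesis used in [1] is the following.

*Assumption 1 ([1, Assumption 2]):* The reference $(\hat x_\tau,\hat u_\tau)$ is Lipschitz on $\mathcal T_k$ and stays in a compact set. Near that set, $f$ is $C^1$ and $g$ is $C^{1,1}$ in $(x,u)$. Any explicit dependence on $\tau$ is continuous.

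As in [1, Remark 3], continuity is understood jointly and includes the Jacobians. The reference dilation is constant on the step by the zero-order hold, and it must be positive for $\sqrt\sigma$ to be linearized. The entries in (5) are sums of products of the reference, the values and Jacobians of $f$ and $g$ along it, and powers of $\hat\sigma$. They are continuous on $\mathcal T_k$, so $K<\infty$.

If $g$ has no explicit time dependence, as in (2), then $\Phi_\tau$ and $G_\tau(x_k)$ are Lipschitz in $\tau$, so $L<\infty$. If its time dependence is merely continuous, $L$ can be infinite: take $f=0$ and $g=\sqrt\tau$ on the first step. The projection bound is then vacuous, both here and in [1].

### C. The Other Theorems of [1]

Nothing above depends on this appendix.

*Moment propagation.* Suppose $x_k$ and $\tilde u_k$ are square integrable. Given $\mathcal F_{\tau_k}$, the update $x^{\rm ap}_{k+1}$ has mean $p_k$ and covariance $h\sum_i\bar H_i\bar H_i^\top$, where $\bar H_i$ is the $i$th column of $\bar H$. Hence $\mathbb E x^{\rm ap}_{k+1}=\mathbb Ep_k$, and the law of total covariance gives

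$$
\operatorname{Cov}(x^{\rm ap}_{k+1})=\operatorname{Cov}(p_k)+h\sum_{i=1}^d\big(\operatorname{Cov}(\bar H_i)+\mathbb E[\bar H_i]\,\mathbb E[\bar H_i]^\top\big).
$$

Since $p_k$ and $\bar H_i$ are affine in $(x_k,\tilde u_k)$, this is [1, Theorem 2].

*Losslessness.* Theorem 3 of [1] asserts that the relaxed program [1, Problem 2], when feasible with positive definite state covariances, has a tight optimal solution if the regularizer has positive definite gradients in the lifted variables $Y$ and $\tilde\Sigma$. This is false as stated. The proof decreases these variables while fixing all others, although they also occur in the equality constraint [1, (40a)]. Balci and Bakolas [12, Sec. III-B] had already observed that such relaxations can be loose under a terminal covariance equality.

For a counterexample, take $N=n=m=d=1$, $f=u$, $g=0$ and the reference $(0,0,1)$. Choose zero boundary means, initial variance $1$, terminal variance $4$, and half-spaces wide enough for feasibility. Let $\mathcal J_{\rm reg}=\operatorname{tr}Y+\tilde\Sigma/4$. Writing $U_1$ and $Y_{11}$ for the leading entries of $U$ and $Y$, the covariance constraint is

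$$
4=1+2U_1+Y_{11}+\tilde\Sigma .
$$

A tight feasible point has $Y=UU^\top$ and $\tilde\Sigma=0$. Then $(1+U_1)^2=4$, so $\mathcal J_{\rm reg}\ge U_1^2\ge1$. Replacing $(U,Y,\tilde\Sigma)$ by $(0,0,3)$ preserves every constraint and every other cost term, and gives $\mathcal J_{\rm reg}=3/4$. Hence no tight point is optimal.
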